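\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Pc}{\mathsf{P}_{\mathrm{chio}}}
\newcommand{\Pl}{\mathsf{P}_{\mathrm{lcf}}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Ei}{\mathrm{E}_1}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}

\title[Chio condensation and lazy coin flips]{Chio condensation and lazy coin flips\\ for any number of entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chio condensation turns a uniformly random $n\times n$ sign matrix into a $\{-1,0,+1\}$-matrix of order $N=n-1$ whose law resembles the lazy coin flip distribution. Heinig proved that on an event specifying $k$ entries the ratio of the two measures is zero or a power of two, and he counted the specifications with each ratio for $k\le 6$. We determine these counts asymptotically, as $n\to\infty$, for each fixed ratio and every $k=k(n)\le N^2$. There is a phase transition at $k=3N/2$, with a window of width $N^{2/3}$ in which the measures agree on a proportion of order $N^{-1/6}$ of the specifications. This answers Heinig's three questions about these counts.

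We also compare the measures in total variation. For fixed $0<\varepsilon<1$, the largest set of entries on which they are within distance $\varepsilon$ has size $3N-\Theta_\varepsilon(N/\log N)$.

\medskip\noindent
{\it Keywords:} Airy function, Betti number, Chio condensation, limited independence, non-backtracking walks, percolation, random bipartite graphs
\end{abstract}

\maketitle
{\scriptsize\tableofcontents}

\section{Introduction}

What proportion of the $n\times n$ matrices with entries in $\{\pm\}:=\{-1,+1\}$ is singular? Tikhomirov \cite{T} proved that it is $(\frac12+o(1))^n$, and Hu, Song and Wu \cite{HSW} recently obtained $(2+o(1))n^22^{-n}$. While the problem was still open, Heinig \cite{H} related it to the comparison of two measures on matrices with entries in $\{0,\pm\}:=\{-1,0,+1\}$. This comparison is our subject. Throughout, $N:=n-1$.

\begin{definition}[the two measures]
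Let $A$ be uniform in $\{\pm\}^{[n]^2}$. The \emph{Chio measure} $\Pc$ is the law of
\[
\bigl(\tfrac12(A_{ij}A_{nn}-A_{in}A_{nj})\bigr)_{(i,j)\in[N]^2}.
\]
Under the \emph{lazy coin flip distribution} $\Pl$ the $N^2$ entries are independent and equal $-1,0,+1$ with probabilities $\frac14,\frac12,\frac14$.
\end{definition}

A \emph{$k$-specification} is a $B\in\{0,\pm\}^I$ with $I\subseteq[N]^2$ and $|I|=k$. Let $\mathcal E_B$ be the event that the matrix equals $B$ on $I$. Among the $3^k\binom{N^2}{k}$ such $B$, let $q_\ell(k)$ be the proportion with $\Pc[\mathcal E_B]=\ell\cdot\Pl[\mathcal E_B]$. Thus $1-q_1(k)$ is the proportion of \emph{failures} of equality.

\begin{theorem}[Heinig \cite{H}]\label{thm:heinig}
The ratio $\Pc[\mathcal E_B]/\Pl[\mathcal E_B]$ always lies in $\{0,1,2,4,\dots\}$. There are no failures for $k\le3$. For $k=4,5,6$ the proportion of failures is asymptotic to $\frac{32}{27}n^{-4}$, $\frac{480}{81}n^{-4}$ and $\frac{1440}{81}n^{-4}$, and for every fixed $k$ it is $O(n^{-2})$.
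\end{theorem}
\begin{proof}[Comments]
For $k\le6$ all the numbers $q_\ell(k)$ are computed exactly in \cite{H}. Section~6.2 of \cite{H} asks whether the proportion of failures is $O(n^{-4})$ for every fixed $k$, how fast $k$ must grow to keep it away from zero, and when failures become the majority.
\end{proof}

Our main result, Theorem~\ref{thm:main} with Corollary~\ref{cor:limits}, removes the restriction on $k$. For each fixed $\ell$ it gives $q_\ell(k)$ up to a factor $1+o(1)$ in the whole range $k\le N^2$, including the part where $q_\ell(k)$ is exponentially small. In particular, the proportion of failures is asymptotic to $\frac4{81}k(k-1)(k-2)(k-3)n^{-4}$ for $4\le k=o(n)$. It stays away from zero exactly when $k=\Omega(n)$, and it passes $\frac12$ at $k\approx1.42\,n$.

The proof counts subgraphs of $K_{N,N}$ by edges and Betti number. For the complete graph, forests were counted in all regimes by Britikov \cite{Br}, and our saddle point analysis follows the pattern of Janson, Knuth, {\L}uczak and Pittel \cite{JKLP}. In the bipartite case, the Poisson behaviour at a fixed subcritical density is standard, and double saddle points were used in that range by Drmota and Kutzelnigg \cite{DK}. Stark \cite{S} estimated the total number of forests, and \cite{DEKM} describes typical near-critical graphs. We use the results of Hasui, Shirai and Yabuoku \cite{HSY} and of Clancy \cite{C} on connected bipartite graphs. The additional ingredient is a coefficient estimate (Lemma~\ref{lem:coef}) that works below, inside and above the critical window.

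Counting failures treats all sets of entries alike. One may instead choose the set $I$ and ask how large it can be while its entries remain close to independent. Theorem~\ref{thm:tv} shows that for any fixed total variation distance in $(0,1)$ the answer is $3N-\Theta(N/\log N)$. This is a question about circuits in a random half of a graph. Alon and Bachmat \cite{AB} showed that in large $d$-regular graphs, retaining edges with probability $(1+\varepsilon)/(d-1)$ leaves a circuit with high probability, while $(1-\varepsilon)/(d-1)$ need not. Nelson \cite{N} extended the first statement to graphs of average degree $d$. In these theorems $\varepsilon$ is fixed, which corresponds to the leading term $3N$. We show that in our setting the transition takes place below the critical density, at a distance of exact order $1/\log N$.

\section{Definitions}

Asymptotic notation refers to $n\to\infty$. We write $(k)_j:=k!/(k-j)!$, and $1/j!:=0$ for negative integers $j$. We identify subsets of $[N]^2$ with edge sets in $K_{N,N}$. A \emph{circuit} is a cycle without repeated vertices. The \emph{Betti number} $\beta_1(G)$ is the number of edges, minus the number of vertices, plus the number of components. The \emph{core} of $G$ is its largest subgraph of minimum degree at least two. The random graph $G_p$ retains each edge of $G$ independently with probability $p$.

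\begin{definition}[$X_B$, $a_\beta$ and $g_\beta$]
The edges of the graph $X_B$ are the positions of the nonzero entries of $B$. We call $B$ \emph{balanced} if the product of its entries along every circuit of $X_B$ is $+1$. Let $a_\beta(k)$ be the proportion of $k$-specifications with $\beta_1(X_B)=\beta$. Let $g_\beta(m)$ be the number of $m$-edge sets in $K_{N,N}$ with Betti number $\beta$, and let $g^*_\beta(m)$ be the number of those in which no vertex has degree one.
\end{definition}

\begin{definition}[distances]
For $I\subseteq[N]^2$ let $d(I)$ be the total variation distance between the marginals of $\Pc$ and $\Pl$ on $I$. Put $d_{\min}(k):=\min_{|I|=k}d(I)$.
\end{definition}

\begin{definition}[special functions]
Put $V(\lambda):=-\frac12(\log(1-\lambda^2)+\lambda^2)$ for $0\le\lambda<1$, and $V(\lambda):=\infty$ for $\lambda\ge1$. With $\tau:=2^{-2/3}\mu$ put
\[
\Psi(\mu):=2^{5/6}\sqrt{\pi e}\;e^{-2\tau^3/3}\bigl(-\Ai'(\tau^2)-\tau\Ai(\tau^2)\bigr).
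\]
For $\nu\in\mathbb Z$ let $\mathrm I_\nu(z):=\sum_{c\ge0}\frac{(z/2)^{2c+\nu}}{c!(c+\nu)!}$, and let $\Ei(\xi):=\int_\xi^\infty e^{-t}\,dt/t$. Finally, $\omega_j:=2^{j/2}\,\Ex[\mathcal A^j]/j!$, where $\mathcal A$ is the area under a standard Brownian excursion. Thus $\omega_0=1$, $\omega_1=\sqrt\pi/2$ and $\omega_2=5/12$.
\end{definition}

The function $\Psi$ is positive. Indeed, $\Ai'(y)^2-y\Ai(y)^2$ has derivative $-\Ai(y)^2$ and tends to zero at $+\infty$, so $-\Ai'(y)>\sqrt y\Ai(y)$ for $y\ge0$. We will also use the following Riemann sum. If $\eta\log_2N\to\xi>0$, $b>0$ is fixed and $\lfloor\log^2N\rfloor\le L\le\infty$, then
\begin{equation}\label{eq:riemann}
\sum_{j:\ b\log_2N<2j\le L}\frac{(1-\eta)^{2j}}{2j}\longrightarrow\tfrac12\Ei(b\xi).
\end{equation}

\section{Lemmas}

\subsection{From measures to graphs}

The first assertion below is Heinig's characterization of $\Pc$. We include a short proof.

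\begin{lemma}\label{lem:char}
The ratio $\Pc[\mathcal E_B]/\Pl[\mathcal E_B]$ is $2^{\beta_1(X_B)}$ if $B$ is balanced, and $0$ otherwise. Moreover,
\[
q_{2^\beta}(k)=2^{-\beta}a_\beta(k),\qquad q_0(k)=1-\sum_{\beta\ge0}2^{-\beta}a_\beta(k),\qquad d(I)=1-\Ex\,2^{-\beta_1(I_{1/2})}.
\]
\end{lemma}
\begin{proof}
Let $B$ be a $k$-specification such that $X_B$ has $m$ edges and Betti number $\beta$. Given the last row and column of $A$, the condensed entries are independent, and each is $0$ or $-A_{in}A_{nj}$ with probability $\frac12$. The signs $-A_{in}A_{nj}$ are independent and uniform on a spanning forest of $X_B$, and their product along any circuit is $+1$. They are therefore uniform among the $2^{m-\beta}$ balanced signings. So $\Pc[\mathcal E_B]$ is $2^{-k-m+\beta}$ or $0$, whereas $\Pl[\mathcal E_B]=2^{-k-m}$.

The formulas for $q_\ell$ follow because a proportion $2^{-\beta}$ of the signings is balanced. As the ratio never lies in $(0,1)$, the distance $d(I)$ is the $\Pl$-probability that the entries in $I$ are not balanced. Under $\Pl$ their support has the law of $I_{1/2}$.
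\end{proof}

The support of a uniformly random $k$-specification is a uniformly random edge set of size $M\sim\mathrm{Bin}(k,\frac23)$. Hence
\begin{equation}\label{eq:mix}
a_\beta(k)=\Ex\,\frac{g_\beta(M)}{\binom{N^2}{M}}=3^{-k}\sum_m g_\beta(m)\frac{2^m(k)_m}{(N^2)_m}.
\end{equation}

\subsection{Bipartite graphs with given Betti number}

We use exponential generating functions in $x$ and $y$, which mark the two vertex classes. The series $u,w$ of trees rooted in the first and second class satisfy $u=xe^w$ and $w=ye^u$. Let $U$ count unrooted trees, and let $W_r$ count connected graphs with Betti number $r+1$. By \cite[(2.7), Proposition~1.1 and Theorem~1.7]{HSY},
\[
U=u+w-uw,\qquad W_0=-\tfrac12\bigl(\log(1-uw)+uw\bigr),\qquad W_r=\frac{P_r(u,w)}{(1-uw)^{3r}}\quad(r\ge1),
\]
with polynomials $P_r$. The substitution $x=ue^{-w}$, $y=we^{-u}$ in Cauchy's formula gives
\begin{equation}\label{eq:J}
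J_c[H]:=[x^Ny^N]\,U^cH(u,w)=[u^Nw^N]\,(1-uw)\,U^cH\,e^{N(u+w)}.
\end{equation}
Sorting graphs by their numbers $n_r$ of components with Betti number $r+1$, we get
\begin{equation}\label{eq:g}
g_\beta(m)=\sum_{\sum(r+1)n_r=\beta}\frac{N!^2}{c!}\,J_c\Bigl[\prod_{r\ge0}\frac{W_r^{n_r}}{n_r!}\Bigr],\qquad c=2N-m+\sum_r rn_r.
\end{equation}

\begin{lemma}[coefficients in three ranges]\label{lem:coef}
Fix $H=P(u,w)(1-uw)^{-\alpha}W_0^{\,b}$, with a polynomial $P$ and integers $\alpha$ and $b\ge0$. For an integer $c=c(n)\ge0$ put $D:=N-c$, $\vartheta:=1+D/N$ and $R:=N!^2J_c[H]\big/\bigl(c!\binom{N^2}{2N-c}\bigr)$.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $\vartheta$ is bounded away from $0$ and $DN^{-2/3}\to-\infty$, then
\[
R=\bigl(P(\vartheta,\vartheta)+o(1)\bigr)(1-\vartheta^2)^{-\alpha}V(\vartheta)^be^{-V(\vartheta)}.
\]
\item If $DN^{-2/3}\to\mu\in\mathbb R$, then $R=O(N^{\alpha/3-1/6}\log^bN)$. If also $P=1$ and $\alpha=0$, then $R\sim\Psi(\mu)N^{-1/6}(\frac16\log N)^b$.
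\item If $DN^{-2/3}\to+\infty$, then
\[
N!^2J_c[H]=\frac{N^{2N+1}}{\sqrt{N+c}}\,D^{\alpha/2-1}\bigl(\tfrac14\log D\bigr)^b\Bigl(\frac{2^{1-\alpha}\sqrt\pi\,P(1,1)}{\Gamma(\alpha/2)}+o(1)\Bigr).
\]
For $P=(1-u)(1-w)$ the last bracket is $O(1/D)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $\vartheta$ converges. Evaluate \eqref{eq:J} on a torus $|u|=|w|=s<1$, writing $u=te^{i\psi}$, $w=te^{-i\psi}$ and $t=se^{i\phi}$. Then
\begin{gather*}
J_c[H]=\frac1{2\pi^2}\int_{-\pi}^{\pi}\int_{-\pi/2}^{\pi/2}(1-t^2)\,H\,K(t,\psi)\,d\psi\,d\phi,\\
K(t,\psi):=t^{c-2N}(2\cos\psi-t)^ce^{2Nt\cos\psi}.
\end{gather*}

\emph{Domination.} Put $\chi:=1-\cos\phi\cos\psi$. On the domain of integration $\chi=\Omega(\phi^2+\psi^2)$, and $|2\cos\psi-t|^2=(2-s)^2+4s\chi-4\sin^2\psi$. The inequality $1+z\le e^z$ yields
\begin{equation}\label{eq:dom}
\frac{|K(t,\psi)|}{K(s,0)}\le\exp\bigl(-2s\kappa\chi-2(N-\kappa)\sin^2\psi\bigr),\qquad\kappa:=N-\frac{c}{(2-s)^2}.
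\end{equation}
Choose the radius $s$ and a scale $\sigma$ as follows:
\[
\begin{array}{c|ccc}
&\text{(a)}&\text{(b)}&\text{(c)}\\\hline
s&\vartheta&1-(1+|\mu|)N^{-1/3}&1-D^{-1/2}\\
\sigma&|D|^{-1/2}&N^{-1/3}&D^{-1/2}
\end{array}
\]
In the three cases we have $\kappa=|D|/(2-\vartheta)$, $\kappa\sim(2+2|\mu|+\mu)N^{2/3}$ and $\kappa\ge D$. So always $\kappa=\Omega(\sigma^{-2})$, and also $\sigma=O(1-s)$.

Substitute $\phi=\sigma\phi'$ and $\psi=N^{-1/2}\psi'$. The right side of \eqref{eq:dom} is $\exp(-\Omega(\phi'^2+\psi'^2))$. Furthermore $1\le|1-t^2|/(1-s^2)=O(1+|\phi'|)$, $|W_0|\le V(s)$, and $P$ is bounded. By dominated convergence it suffices to evaluate the integrand for fixed $\phi',\psi'$. In case (c) we also have $|(1-u)(1-w)|=O((1+\phi'^2+\psi'^2)/D)$, which proves the last sentence of the lemma.

\emph{Limits.} Write $K(t,0)=e^{f(t)}$ near $t=s$, with $f$ real on $(0,2)$. For fixed $\phi',\psi'$,
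\[
K(t,\psi)=\exp\Bigl(f(t)-\Bigl(Ns+\frac c{2-s}\Bigr)\psi^2+o(1)\Bigr),\qquad f'(t)=\frac{2N(t-\vartheta)(1-t)}{t(2-t)}.
\]
In cases (a) and (b), Stirling's formula gives
\begin{equation}\label{eq:stirling}
\frac{N!^2}{c!\binom{N^2}{2N-c}}\sim2\pi N\sqrt{\frac{\vartheta}{2-\vartheta}}\;e^{\vartheta^2/2-f(\vartheta)}.
\end{equation}

In case (a), $\sigma=o(1-\vartheta)$. Hence $1-t^2\sim1-\vartheta^2$ and $W_0\sim V(\vartheta)$, and the exponent of $K$ is
\[
f(\vartheta)-\frac{N\vartheta(1-\vartheta)}{2-\vartheta}\phi^2-N(1+\vartheta)\psi^2+o(1).
\]
The Gaussian integral equals $\frac\pi N\sqrt{(2-\vartheta)/(\vartheta(1-\vartheta^2))}$. Together with \eqref{eq:stirling} this proves (a).

In case (b) write $t=1-zN^{-1/3}$. Then $f(t)-f(\vartheta)=\frac23z^3+\mu z^2-\frac13\mu^3+o(1)$ and $W_0\sim\frac16\log N$. The integral over $\psi$ contributes $\sqrt{\pi/(2N)}$. Therefore
\[
\frac{R}{N^{\alpha/3-1/6}(\frac16\log N)^b}\longrightarrow P(1,1)\sqrt{2\pi e}\;\frac1{2\pi i}\int_{\operatorname{Re}z=1+|\mu|}(2z)^{1-\alpha}e^{\frac23z^3+\mu z^2-\frac13\mu^3}\,dz.
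\]
The substitution $z=2^{-1/3}\zeta-\mu/2$ turns the exponent into $\frac13\zeta^3-\tau^2\zeta-\frac23\tau^3$. For $P=1$ and $\alpha=0$, Airy's integral shows that the limit is $\Psi(\mu)$.

In case (c) write $t=1-zD^{-1/2}$. Since $|1-t|=o(\vartheta-1)$, we have $f(t)=2N+z^2+o(1)$. Also $1-t^2\sim2zD^{-1/2}$ and $W_0\sim\frac14\log D$. The integral over $\psi$ contributes $\sqrt{\pi/(N+c)}$. Hankel's formula, in the variable $z^2$, gives
\[
\frac1{2\pi i}\int_{\operatorname{Re}z=1}z^{1-\alpha}e^{z^2}\,dz=\frac1{2\Gamma(\alpha/2)}.
\]
With $N!^2e^{2N}\sim2\pi N^{2N+1}$ this proves (c).
\end{proof}

\begin{lemma}[given numbers of edges]\label{lem:g}
Fix $\beta\ge0$, let $m=m(n)\le2N-1+\beta$, and put $D:=m-N$.
\begin{enumerate}[label={\rm(G\arabic*)}]
\item\label{G1} If $m/N$ is bounded away from $0$ and $DN^{-2/3}\to-\infty$, then
\[
g_\beta(m)\sim\tbinom{N^2}m\,e^{-V(m/N)}\,V(m/N)^\beta/\beta!.
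\]
\item\label{G2} If $DN^{-2/3}\to\mu\in\mathbb R$, then $g_\beta(m)\sim\binom{N^2}m\Psi(\mu)N^{-1/6}(\frac16\log N)^\beta/\beta!$.
\item\label{G3} If $DN^{-2/3}\to+\infty$, then
\[
g_\beta(m)\sim\frac{N^{2N+1}}{\sqrt{3N-m}}\sum_{j=0}^\beta\frac{\omega_j\,D^{(3j-5)/2}\,(\frac14\log D)^{\beta-j}}{(\beta-j)!\,(2N-m+j-1)!}.
\]
\item\label{G4} Uniformly in $m$, $\;g_\beta(m)\le N^{2N+O(1)}\sum_{j=0}^\beta1/(2N-m+j-1)!$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $\varrho:=\sum rn_r$ the \emph{excess} of a term of \eqref{eq:g}. Lemma~\ref{lem:coef} applies to that term with $\alpha=3\varrho$, $b=n_0$ and $2N-c=m-\varrho$. The only term with $\varrho=0$ has $H=W_0^\beta/\beta!$, and it gives the expressions in \ref{G1} and \ref{G2}. For $\varrho\ge1$ we have $n_0\le\beta-2$ and $\binom{N^2}{m-\varrho}/\binom{N^2}m=O(N^{-\varrho})$. Such a term therefore has relative size $O((N^2/|D|^3)^\varrho)$ in \ref{G1} and $O(\log^{-2}N)$ in \ref{G2}. Both tend to zero.

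For \ref{G3}, consider first the term $H=W_{j-1}W_0^{\beta-j}/(\beta-j)!$ with $2\le j\le\beta$. By Lemma~\ref{lem:coef}(c) it gives the $j$th summand, with $\omega_j$ replaced by $\omega_j'+o(1)$ for a constant $\omega'_j$ depending only on $j$. In the special case $\beta=j$, $m=2N-1+j$, this term counts the connected spanning subgraphs of $K_{N,N}$ with Betti number $j$. Their number is $(\omega_j+o(1))N^{2N-2+3j/2}$ by \cite[Theorem~1.1]{C}. Hence $\omega_j'=\omega_j$. A term with $\sum_{r\ge1}n_r\ge2$ has $n_0<\beta-\varrho-1$, so it is $O(1/\log D)$ times the summand with $j=\varrho+1$.

There remains $H=W_0^\beta/\beta!$ with $c=2N-m$. Here the constant in Lemma~\ref{lem:coef}(c) vanishes, so we first apply $\Theta:=x\partial_x+y\partial_y$. We have
\[
\Theta U=u+w=2U-(1-uw)+(1-u)(1-w),\qquad\Theta W_0=\frac{(uw)^2(2+u+w)}{2(1-uw)^2}.
\]
Since $\Theta$ multiplies the coefficient of $x^Ny^N$ by $2N$,
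\[
2D\,J_c[H]=-c\,J_{c-1}[(1-uw)H]+J_c[\Theta H]+c\,J_{c-1}[(1-u)(1-w)H].
\]
Apply Lemma~\ref{lem:coef}(c) to the three terms. The first has $\alpha=-1$ and gives the summand $j=0$, because $\Gamma(-\frac12)=-2\sqrt\pi$. The second, present if $\beta\ge1$, has $\alpha=2$ and gives the summand $j=1$. The third is $O(D^{-1/2})$ times the first.

For \ref{G4}, all series in \eqref{eq:g} have nonnegative coefficients in $x,y$. Evaluate them at $x=y=se^{-s}$ with $s=1-1/N$. There $u=w=s$ and $U\le1$, so $N!^2J_c[H]\le N^{2N+O(1)}$. If $\beta\ge1$, then $c=2N-m+j-1$ with $j=\varrho+1\le\beta$. If $\beta=0$, then $c\ge1$ and $1/c!\le1/(c-1)!$.
\end{proof}

\subsection{Circuits in a random half of a graph}

The next lemma will deal with graphs that have many vertices of degree above three. Its proof uses the averaging over directed edges of Alon, Hoory and Linial \cite{AHL} and the comparison with covering graphs of Benjamini and Schramm \cite{BS}. Put $\varphi(r):=r\log\frac{r-1}2$.

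\begin{lemma}[a lower bound for the expected Betti number]\label{lem:super}
Let $G$ have $m$ edges and all degrees in $[2,\Delta]$, and suppose that $\Phi:=\sum_y\varphi(\deg y)>0$. Then $\Ex\,\beta_1(G_{1/2})\ge c_\Delta\Phi^3/m^2$, where $c_\Delta>0$ depends only on $\Delta$.
\end{lemma}
\begin{proof}
Put $p:=\frac12e^{-\Phi/(4m)}$. Then $\sum_y\deg y\cdot\log(p(\deg y-1))=\Phi/2$, and $\frac12-p=\Omega_\Delta(\Phi/m)$. For directed edges $xy$ define
\[
\theta^0_{xy}:=1,\qquad\theta^{t+1}_{xy}:=1-\prod_{z\sim y,\,z\ne x}(1-p\theta^t_{yz}).
\]
These numbers are positive and nonincreasing in $t$. Fix $t\ge1$ and put
\[
S_{xy}:=\sum_{z\sim y,\,z\ne x}p\theta^t_{yz},\qquad F_y:=\sum_{z,z'\sim y,\,z\ne z'}p^2\theta^t_{yz}\theta^t_{yz'},\qquad\Sigma:=\sum_{\{x,y\}\in E(G)}\theta^t_{xy}\theta^t_{yx}.
\]
Apply the inequality of the arithmetic and geometric means to each $S_{xy}$, and sum over directed edges. This gives
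\begin{equation}\label{eq:amgm}
\sum_{xy}\log S_{xy}\ge\frac\Phi2+\sum_{xy}\log\theta^t_{xy}\ge\frac\Phi2+\sum_{xy}\log\theta^{t+1}_{xy}.
\end{equation}
Let $Z$ be a sum of independent indicators with means $p\theta^t_{yz}$, where $z\sim y$ and $z\neq x$. Then $\Ex Z=S_{xy}$, the event $Z>0$ has probability $\theta^{t+1}_{xy}$, and $\Ex Z(Z-1)\le\min(S_{xy}^2,F_y)$. By Cauchy--Schwarz,
\[
S_{xy}/\theta^{t+1}_{xy}\le\Ex Z^2/\Ex Z\le1+\sqrt{F_y}.
\]
As $G$ has at most $m$ vertices, \eqref{eq:amgm} now gives $\Phi/2\le\Delta(m\sum_yF_y)^{1/2}$. For $z'\ne z$ we have $p\theta^t_{yz'}\le\theta^{t+1}_{zy}\le\theta^t_{zy}$, so $\sum_yF_y\le2\Delta\Sigma$. Thus $\Sigma\ge\Phi^2/(8\Delta^3m)$.

Since free groups are residually finite, $G$ has a finite cover $\tilde G$ of girth greater than $2t+2$, say with $h$ sheets. Couple $\tilde G_p\subseteq\tilde G_{1/2}$ by uniform edge labels. Call an edge of $\tilde G_{1/2}\setminus\tilde G_p$ \emph{useful} if a path of length $t$ in $\tilde G_p$ starts at each of its ends. An edge above $xy$ is useful with probability $(\frac12-p)\theta^t_{xy}\theta^t_{yx}$. At most $hm/t$ components of $\tilde G_p$ contain a path of length $t$. So when the useful edges are added one at a time, all but at most $hm/t$ of them raise the Betti number. Hence
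\[
h^{-1}\Ex\,\beta_1(\tilde G_{1/2})\ge(\tfrac12-p)\Sigma-m/t.
\]

Finally, $\Ex\,\beta_1(G_{1/2})=m/2-|V(G)|+\sum_y\Ex|C_y|^{-1}$, where $C_y$ is the component of $y$, and likewise in $\tilde G$. Explore $C_y$ by testing only edges from reached to unreached vertices, and lift the exploration to $\tilde G$. The tested edges have distinct lifts, so $|C_y|$ is stochastically at most the component size of a lift of $y$. Therefore $\Ex\,\beta_1(G_{1/2})\ge h^{-1}\Ex\,\beta_1(\tilde G_{1/2})$. Let $t\to\infty$.
\end{proof}

\begin{lemma}[circuits below the critical density]\label{lem:sub}
Let $\eta\log_2N\to\xi\in(0,\infty)$. Let $G\subseteq K_{N,N}$ have maximum degree at most $3$, average degree at least $3-\eta$, and girth greater than $g:=\lfloor\frac14\log_2N\rfloor$. Then
\[
\Ex\,2^{-\beta_1(G_{1/2})}\le\exp\bigl(-\tfrac14\Ei(3\xi/2)\bigr)+o(1).
\]
\end{lemma}
\begin{proof}
Give a walk or circuit of length $\ell$ the \emph{weight} $2^{-\ell}$. Put $L:=\lfloor\log^2N\rfloor$ and $w_0:=\frac12\Ei(3\xi/2)$. Let $W$ be the total weight of the circuits of length at most $L$.

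The last $\lfloor g/2\rfloor$ steps of a non-backtracking walk are determined by their two end vertices. Thus for $1\le r\le g/2$ and any two vertices, possibly equal,
\begin{equation}\label{eq:walks}
\parbox{0.8\linewidth}{the non-backtracking walks between them with length in $[r,L]$ have total weight $O(L2^{-r})$.}
\end{equation}

\emph{Claim 1: $W\ge w_0-o(1)$.} Let $\mathsf T$ be the non-backtracking matrix of $G$, so that $\tr\mathsf T^\ell$ counts the rooted, directed, cyclically non-backtracking closed walks of length $\ell$. By the Ihara--Bass formula \cite{Ba}, the eigenvalues of $\mathsf T$ other than $\pm1$ are, with multiplicity, the roots $\rho\ne\pm1$ of
\[
\det\bigl((\rho^2-1)\mathsf I-\rho\mathsf A+\mathsf D\bigr),
\]
where $\mathsf A$ and $\mathsf D$ are the adjacency and degree matrices. Pairing with a unit null vector shows that each root solves a monic real quadratic with constant term at most $2$. So nonreal roots have $|\rho|^2\le2$, as observed in \cite{KS}.

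Let $\bar d$ be the average degree. At $\rho=\bar d-1$ the quadratic form of the displayed matrix vanishes on the all-ones vector, and for large $\rho$ it is positive definite. Hence there is a real root $\rho\ge2-\eta$. As $G$ is bipartite, $-\rho$ is a root too. It follows that $\tr\mathsf T^{2j}\ge2(2-\eta)^{2j}-4N2^j$, and by \eqref{eq:riemann}
\begin{equation}\label{eq:trace}
\sum_{3\log_2N<2j\le L}\frac{4^{-j}\tr\mathsf T^{2j}}{4j}\ge w_0-o(1).
\end{equation}

A circuit of length $2j$ accounts for $4j$ walks. Any other walk counted here has a proper segment that is a circuit. The rest of that walk is a non-backtracking walk from a vertex of the circuit to itself, and so has length greater than $g$. Choose the circuit, the vertex, the direction, the rest of the walk and the root. By \eqref{eq:walks}, these other walks have total weight $O(WL^32^{-g/2})$. Thus the left side of \eqref{eq:trace} is at most $(1+o(1))W$, proving Claim~1.

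An \emph{ear} of a circuit $C$ is a path that joins two distinct vertices of $C$ and shares no other vertex and no edge with $C$. Call a circuit \emph{good} if it has length at most $L$ and no ear of length at most $g/4$.

\emph{Claim 2: the good circuits have total weight $(1-o(1))W$.} Suppose that $|C|\le L$ and that $C$ has an ear of length at most $g/4$. The ear and the shorter arc of $C$ between its ends form a circuit $C'$ of length at most $L$. The longer arc $Q$ has length at least $g/2$, and $2^{-|C|}\le2^{g/4}2^{-|C'|}2^{-|Q|}$. We recover $C$ from $C'$, an arc of $C'$, and $Q$. By \eqref{eq:walks}, such circuits $C$ have total weight $O(WL^32^{-g/4})$. This proves Claim~2.

Each circuit has weight $o(1)$, so we can choose a family $\mathcal C$ of good circuits of total weight $w_0+o(1)$. For $C\in\mathcal C$, the ears of length at most $L$ have total weight at most $\epsilon=O(L^32^{-g/4})$, by \eqref{eq:walks}. If another $C'\in\mathcal C$ shares an edge with $C$, then $C'\setminus C$ is a nonempty union of edge-disjoint ears. It determines $C'$ up to two choices, because $C$ has only two even subgraphs. Therefore
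\[
\Lambda:=\sum_{\substack{C\ne C'\text{ in }\mathcal C\\\text{sharing an edge}}}2^{-|C\cup C'|}\le2(w_0+o(1))(e^{\epsilon}-1)=o(1).
\]

Let $Y$ count the members of $\mathcal C$ contained in $G_{1/2}$. With probability at least $1-\Lambda$ they are edge-disjoint, and then $\beta_1(G_{1/2})\ge Y$. Mark each member of $\mathcal C$ independently with probability $\frac12$. Then $\Ex\,2^{-Y}$ is the probability that no marked member survives. By Janson's inequality \cite[Theorem~2.18]{JLR} this is at most $\exp(-\frac12\Ex Y+\Lambda)=e^{-w_0/2}+o(1)$.
\end{proof}

\section{Comparing the two measures}

\subsection{Counting failures for any number of entries}

We begin with an exact count. It amounts to counting the forests of $K_{N,N}$, for which exact formulas are known (see, e.g., \cite{CF}).

\begin{proposition}[exact number of agreements]
For all $n\ge2$ and all $k$, the number of $k$-specifications with $\Pc[\mathcal E_B]=\Pl[\mathcal E_B]$ is the coefficient of $z^k$ in $(1+z)^{N^2}F\bigl(\frac{2z}{1+z}\bigr)$, where
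\[
F(v)=\sum_{j=0}^N\binom Nj^2j!\,(-v)^j(1+jv)(1+Nv)^{2N-2j}.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:char} we choose a forest, sign its edges, and decide for every other position whether it is specified as zero. This gives the claim with $F(v)=\sum_mg_0(m)v^m$. By \eqref{eq:J} and \eqref{eq:g},
\[
F(v)=N!^2v^{2N}[u^Nw^N]\,(1-uw)e^{-uw/v}e^{(N+1/v)(u+w)}.
\]
Now use $(1-uw)e^{-uw/v}=\sum_j(1+jv)(-uw/v)^j/j!$.
\end{proof}

\begin{theorem}[number of specifications with a given ratio]\label{thm:main}
Fix $\beta\ge0$. Let $4\le k=k(n)\le N^2$, and put $\lambda:=2k/(3N)$ and $\mu:=(\lambda-1)N^{1/3}$. The number of $k$-specifications with $\Pc[\mathcal E_B]=2^\beta\,\Pl[\mathcal E_B]$ is $3^k\binom{N^2}k2^{-\beta}a_\beta(k)$, where the following hold.
\begin{enumerate}[label={\rm(A\arabic*)}]
\item\label{A1} If $\lambda\to0$, then $1-a_0(k)\sim a_1(k)\sim\frac4{81}(k)_4N^{-4}$, and for $\beta\ge1$
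\[
a_\beta(k)=(1+o(1))\sum_{m\le4\beta}g^*_\beta(m)\bigl(\tfrac23\bigr)^m\frac{(k)_m}{N^{2m}}.
\]
\item\label{A2} If $\lambda$ is bounded away from $0$ and $\mu\to-\infty$, then
\[
a_\beta(k)\sim\sqrt{1-\lambda^2}\;e^{\lambda^2/2}\,\frac{V(\lambda)^\beta}{\beta!}.
\]
\item\label{A3} If $\mu$ is bounded, then
\[
a_\beta(k)\sim\Psi(\mu)\,N^{-1/6}\,\frac{(\frac16\log N)^\beta}{\beta!}.
\]
\item\label{A4} If $\mu\to+\infty$, define $\gamma\in(0,1)$ by $k/N=2-\gamma+1/(2\gamma)$, and put $D_0:=(1-\gamma)N$. Then
\begin{align*}
a_0(k)&\sim\frac{e^{(2-\gamma)^2/2}}{(1-\gamma)^{5/2}(1+\gamma)^{1/2}}\cdot\frac{2^Nk!}{\sqrt2\,N}\Bigl(\frac{\sqrt2}{3N}\Bigr)^k\,\mathrm I_{k-2N+1}(\sqrt2\,N),\\
a_\beta(k)&\sim a_0(k)\sum_{j=0}^\beta\omega_j\Bigl(\frac{D_0^{3/2}}{\gamma N}\Bigr)^j\frac{(\frac14\log D_0)^{\beta-j}}{(\beta-j)!}.
\end{align*}
\end{enumerate}
\end{theorem}

Every sequence $k(n)$ in this range has a subsequence in one of the four cases. The sum in \ref{A1} involves only finitely many isomorphism types of graphs, determined by $\beta$.

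\begin{proof}
The expression in terms of $a_\beta(k)$ comes from Lemma~\ref{lem:char}.

For \ref{A1}, let $X=X_B$ for a uniformly random $B$. A given $m$-edge graph $H$ lies in $X$ with probability $(\frac23)^m(k)_m/(N^2)_m\le(\lambda/N)^m$. Given this, any $\ell$ further edges lie in $X$ with probability at most $(\lambda/N)^\ell$. The number $a_\beta(k)$ is the sum of the probabilities that the core of $X$ equals $H$, over all $H$ with Betti number $\beta$ and minimum degree at least two.

Suppose that such an $H$ has at most $4\beta$ edges, and condition on $H\subseteq X$. If the core is larger than $H$, then $X\setminus H$ contains a circuit or a path joining two vertices of $H$. The expected number of these is $O(\sum_{\ell\ge1}\lambda^\ell)=o(1)$. So these graphs $H$ contribute the sum in \ref{A1}.

Larger $H$ occur only if $k>4\beta$, and then unions of $\beta$ disjoint $4$-circuits already contribute $\Omega(\lambda^{4\beta})$. Each $H$ is a subdivision of one of boundedly many multigraphs with at most $3\beta$ edges, and it has no more vertices than edges. Hence $g^*_\beta(m)=O(m^{3\beta}N^m)$. The expected number of larger $H\subseteq X$ is thus $O(\lambda^{4\beta+1})$, which is negligible.

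For $\beta=1$ we have $g^*_1(4)=\binom N2^2$, which gives the formula for $a_1(k)$. The same estimates show that the expected number of circuits in $X$ is $(1+o(1))a_1(k)$. As $1-a_0(k)$ lies between $a_1(k)$ and this expectation, \ref{A1} follows.

For \ref{A2} and \ref{A3} use \eqref{eq:mix}. With probability $1-e^{-\Omega(N^{1/5})}$ we have $|M-\lambda N|\le N^{3/5}$. Since $N^{3/5}=o(N^{2/3})$, by \ref{G1} and \ref{G2} the quotient $g_\beta(M)/\binom{N^2}M$ is asymptotic to the claimed expression uniformly in this range. That expression is $\Omega(N^{-1/6})$, so the other values of $M$ are negligible.

For \ref{A4}, the identity $\frac32(\lambda-1)=(1-\gamma)(1+\frac1{2\gamma})$ shows that $D_0N^{-2/3}\to\infty$. Put $m_0:=(2-\gamma)N$. For $0\le j\le\beta$ and $m\in\mathbb Z$ define
\[
t_j(m):=\frac{(2/N^2)^m\,k!}{(k-m)!\,(2N-m+j-1)!},\qquad T_j:=\sum_{m\in\mathbb Z}t_j(m).
\]
We have $k-m_0=N/(2\gamma)$ and $2N-m_0=\gamma N$. So whenever $t_j(m)\ne0$,
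\[
\frac{t_j(m+1)}{t_j(m)}=\Bigl(1-\frac{2\gamma(m-m_0)}N\Bigr)\Bigl(1-\frac{m-m_0-j+1}{\gamma N}\Bigr).
\]
This is at most $1-(m-m_0-j)/N$ for $m\ge m_0+j$, and at least $1+(m_0-m-1)/N$ for $m\le m_0-1$. Hence the terms with $|m-m_0|>N^{3/5}$ make up a proportion $e^{-\Omega(N^{1/5})}$ of $T_j$.

For $0\le m\le2N+\beta$ we have $(N^2)_m=N^{2m}\exp(-m^2/(2N^2)+o(1))$. In \eqref{eq:mix}, use \ref{G3} for $|m-m_0|\le N^{3/5}$ and \ref{G4} for all other $m$. The latter bound loses only a power of $N$, so those $m$ are negligible. We obtain
\[
a_\beta(k)\sim\frac{N^{2N+1}e^{(2-\gamma)^2/2}}{3^k\sqrt{(1+\gamma)N}}\sum_{j=0}^\beta\omega_jD_0^{(3j-5)/2}\frac{(\frac14\log D_0)^{\beta-j}}{(\beta-j)!}\,T_j.
\]
Next, $t_j(m+j)=t_0(m)(2/N^2)^j(k-m)_j$, and $k-m\sim N/(2\gamma)$ when $m=m_0+O(N^{3/5})$. Thus $T_j\sim(\gamma N)^{-j}T_0$. Finally, summing over $c=2N-1-m$ gives
\[
T_0=k!\,(\sqrt2/N)^{k+2N-1}\,\mathrm I_{k-2N+1}(\sqrt2\,N).
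\]
Substitution proves \ref{A4}.
\end{proof}

The remaining ratio, zero, is covered by the next statement.

\begin{corollary}[limit curves]\label{cor:limits}
If $4\le k=o(N)$, then $q_0(k)\sim\frac2{81}(k)_4N^{-4}$. Uniformly in $0\le k\le N^2$, with $\lambda=2k/(3N)$,
\[
q_1(k)=e^{-V(\lambda)}+o(1),\qquad q_0(k)=1-e^{-V(\lambda)/2}+o(1),
\]
and the average of $d(I)$ over all $k$-sets $I$ is $1-e^{-V(k/(2N))/2}+o(1)$.
\end{corollary}
\begin{proof}
The first claim follows from \ref{A1} and Lemma~\ref{lem:char}. If $\lambda$ tends to a limit $\lambda_0\in(0,1)$, then by \ref{A2} the Betti number of $X_B$ converges in law to a Poisson variable with mean $V(\lambda_0)$. Lemma~\ref{lem:char} gives the limits of $q_1$ and $q_0$. Both quantities are monotone in $k$. The limit functions are continuous and take the values $0$ and $1$ at the ends of $[0,1]$, so the convergence is uniform in $k$. For random $I$, the graph $I_{1/2}$ is a uniformly random edge set of size $\mathrm{Bin}(k,\frac12)$, and the same argument applies by \ref{G1}.
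\end{proof}

Failures therefore become the majority at $k\sim\frac32\lambda_*N$, where $(1-\lambda_*^2)e^{\lambda_*^2}=\frac14$, that is, $\frac32\lambda_*\approx1.42$. Together with \ref{A1}, this settles the three questions recalled after Theorem~\ref{thm:heinig}.

\subsection{The largest nearly independent sets of entries}

By Lemma~\ref{lem:char}, $d(I)=0$ exactly when $I$ is a forest, which allows $2N-1$ entries. By Corollary~\ref{cor:limits}, a typical set of $2N$ entries already has $d(I)=1-o(1)$. A well chosen set can be considerably larger.

\begin{theorem}[the transition for the best set of entries]\label{thm:tv}
Fix $\xi\in(0,\infty)$ and let $k=3N-(\xi+o(1))N/\log_2N$. Then
\[
\exp\bigl(-\tfrac14\Ei(\xi/8)\bigr)-o(1)\;\le\;1-d_{\min}(k)\;\le\;\exp\bigl(-\tfrac14\Ei(33\xi)\bigr)+o(1).
\]
Consequently, for every fixed $\varepsilon\in(0,1)$,
\[
\max\{|I|:d(I)\le\varepsilon\}=3N-\Theta_\varepsilon(N/\log N).
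\]
\end{theorem}
\begin{proof}
Write $k=(3-\delta)N$, so that $\delta\log_2N\to\xi$.

\emph{The left inequality.} Take the union of three independent uniformly random perfect matchings of $K_{N,N}$, as a multigraph. A circuit of length $2j$ has $4^j+2$ proper edge colourings with three colours. If the colour classes have sizes $m_1,m_2,m_3$, then $m_i\le j$ and $\sum m_i=2j$, so $\prod_i(N)_{m_i}\ge(N)_j^2$. There are $(N)_j^2$ alternating vertex sequences, and each circuit is counted $2j$ times. Hence the expected number of circuits of length $2j$ is at most $(4^j+2)/(2j)$.

Retain each edge with probability $1-\delta/4$. Then delete an edge from each circuit of length at most $\frac12\log_2N$, including those of length two. The expected number of these deletions is $O(\sqrt N)$. So with probability $1-o(1)$ a simple graph with at least $k$ edges remains. By \eqref{eq:riemann}, the sum $S:=\sum_C2^{-|C|}$ over its circuits has expectation at most $\frac12\Ei(\xi/8)+o(1)$.

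There is therefore a $k$-set $I$ of girth greater than $\frac12\log_2N$ with $S\le\frac12\Ei(\xi/8)+o(1)$. The Betti number is at most the number of circuits. By Lemma~\ref{lem:char} and Harris's inequality,
\[
1-d(I)\ge\Ex\prod_C\bigl(1-\tfrac12\mathbf 1_{C\subseteq I_{1/2}}\bigr)\ge\prod_C\bigl(1-2^{-|C|-1}\bigr)=e^{-(1+o(1))S/2}.
\]

\emph{The right inequality.} Let $I$ be any $k$-set, and let $G$ be its core, with $m$ edges and $v\le2N$ vertices. We must bound $\Ex\,2^{-\beta_1(G_{1/2})}$, and deleting edges can only increase this quantity. Removing a vertex of degree at most one does not decrease the number of edges minus the number of vertices. So $m-v\ge(1-\delta)N$, and
\[
\sum_y(\deg y-3)=2(m-v)-v\ge-2\delta N.
\]
Put $Q:=\sum_y(\deg y-3)_+$.

\textsl{Case 1: $Q\ge20\delta N$.} We bound the degrees by splitting vertices, a device also used by Hou and Yin \cite{HY}. Split each vertex of degree at least $24$ into vertices with degrees in $[12,23]$. This does not increase the Betti number of any edge set. The function $\varphi$ is convex on $[2,\infty)$, with $\varphi(2)=-\log4$, $\varphi(3)=0$ and $\varphi(4)>\log4+\frac15$. So for integers $r\ge2$,
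\[
\varphi(r)\ge(r-3)\log4+\tfrac15(r-3)_+.
\]
The pieces of a split vertex of degree $r$ have total $\varphi$-value at least $r\log\frac{11}2$, which also exceeds the right side. Hence the split graph has
\[
\Phi\ge-2\delta N\log4+Q/5\ge\delta N.
\]
Lemma~\ref{lem:super} gives $\Ex\,\beta_1(G_{1/2})=\Omega(N/\log^3N)$. Changing one edge changes $\beta_1$ by at most one, so its variance is $O(N)$ by the Efron--Stein inequality. Chebyshev's inequality now gives $1-d(I)=o(1)$.

\textsl{Case 2: $Q<20\delta N$.} Delete at most $Q$ edges to make the maximum degree at most three. Take a maximal family of edge-disjoint circuits of length at most $g=\lfloor\frac14\log_2N\rfloor$. If it has at least $\sqrt N$ members, then
\[
1-d(I)\le(1-2^{-g-1})^{\sqrt N}=o(1).
\]
Otherwise delete all their edges. The resulting graph has girth greater than $g$, and for large $N$ it has at least $v+(1-22\delta)N$ edges. Its average degree is thus at least $3-22\delta$. Lemma~\ref{lem:sub} with $\eta=22\delta$ gives the required bound.

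For the last assertion, note that $d_{\min}(k)$ is nondecreasing in $k$. Both bounds tend to $0$ as $\xi\to0$ and to $1$ as $\xi\to\infty$.
\end{proof}

\section{Concluding questions}

\subsection{Growing ratios?}
Theorem~\ref{thm:main} allows every $k$ but keeps $\beta$ fixed. It therefore does not give the rate at which $1-q_0(k)$, the proportion of specifications that a Chio condensate can realize, tends to zero for $k\ge3N/2$. Is there a formula for $a_\beta(k)$ that is uniform in both variables?

\subsection{A limit curve for the best sets?}
The two bounds of Theorem~\ref{thm:tv} differ only by a constant factor in the argument of $\Ei$, and we have not tried to optimize it. Is there a constant $c$ such that $1-d_{\min}(k)\to\exp(-\frac14\Ei(c\xi))$? In our construction the constant depends on the length up to which circuits can be avoided. This suggests a link with the open problem of the largest girth of a cubic graph.

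\end{document}
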